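# One-pass high-dimensional expected shortfall regression: minimax rates in nearly linear memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected shortfall (ES) regression describes how covariates affect the mean of a response in its tail. For streaming data with $p$ covariates and sparsity $s_0$, the available estimators store $p\times p$ matrices. Their guarantees require bounded covariates, more than two tail moments, and a first batch much larger than $s_0^2\log p$. We give a one-pass estimator that stores a logarithmic number of $p$-vectors and accepts batches of any size. It needs four moments of the covariates and a moment of order $\alpha\in(1,2]$ of the lower tail. With ES sparsity $s_e$, quantile sparsity $s_q$ and level $\tau$, its error after $N$ observations is of order
$$\Big(\frac{s_e\log p}{\tau N}\Big)^{1-1/\alpha}+\frac{s_q\log p}{\tau N}.$$
The bound starts at a sample size nearly linear in $s_0\log p$. It holds for all later $N$ simultaneously if $\log\log N$ is added to $\log p$. A matching lower bound shows that neither term can be improved, even with all data stored. We also obtain confidence intervals with the offline variance and no restriction on the number of batches.

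## 1 Introduction

Banks and insurers need to know how large a loss is on average once it exceeds a high threshold. Expected shortfall (ES) answers this question, and it is a coherent risk measure in the sense of Artzner et al. (1999). The records used to estimate it often arrive continuously, have many correlated covariates, and are heavy-tailed.

ES is not elicitable alone (Gneiting, 2011), but it is elicitable together with the quantile (Fissler and Ziegel, 2016). Barendse (2020) and He et al. (2023) therefore fit the quantile first and then regress an adjusted response on the covariates. Zhang et al. (2025) developed the sparse version of this method, and Wu et al. (2025) used the Huber loss to allow heavy-tailed errors. These methods keep the whole sample.

For streaming data, Rao et al. (2026) proposed a renewable estimator that replaces past losses by a quadratic form. Their Theorem 3.1 and Corollary 3.1 state the rate $(s_e\log p/N)^{1/2}$ when the first batch has size $n_1\gtrsim(s_0\log p)^9$. As Remark 2.1 shows, this statement also needs a restriction on the number of batches. Keeping past gradients in the surrogate loss prevents the accumulation of error. Gao et al. (2026) showed this for generalized linear models, Weng et al. (2026) for quantile regression, and Wang et al. (2026) for ES regression. The last paper has the strongest streaming ES result we know. Its Theorems 1 and 2 require $s_0^2\log p=o(n_1)$, conditions on the later batch sizes, and a terminal batch fixed in advance.

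This paper uses a first-order method in place of a surrogate loss. The contributions are the following.

(1). We bound the estimation error at all times of an infinite stream, for any division into batches. The starting sample size is nearly linear in $s_0\log p$, and the memory and work per observation are nearly linear in $p$.

(2). We allow unbounded covariates, an unbounded largest eigenvalue, and a lower tail of infinite variance.

(3). We prove a lower bound that matches the upper bound jointly in $N,p,s_e,s_q$ and $\tau$, for each $\alpha\in(1,2]$.

(4). We construct confidence intervals whose sparsity condition, for fixed $\tau$, is $(s_q^2+s_es_m)\log^2p=o(N)$. Here $s_m$ is the sparsity of one column of the precision matrix.

The table compares the estimation results for fixed $\tau$. The number $K$ is logarithmic in $s_0$ and in the signal size, and it is constant in Corollary 3.1(ii).

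| | Sample size | Memory | Covariates | Spectrum | Tail moments |
|---|---|---|---|---|---|
| Zhang et al. (offline) | $N\gtrsim s_0^2\log p$ | $Np$ | bounded | restricted eigenvalue | exponential |
| Rao et al. | $n_1\gtrsim(s_0\log p)^9$ | $p^2$ | bounded | bounded above and below | exponential |
| Wang et al. | $n_1\gg s_0^2\log p$ | $p^2$ | bounded | bounded above and below | order $>2$ |
| This paper | $N\gtrsim Ks_0\log p$ | $p(K+\log s_0)$ | four moments | compatibility | order $>1$ |

Several ingredients are borrowed. The inner update is the exponentiated gradient method of Kivinen and Warmuth (1997). Restarted mirror descent for sparse models is due to Agarwal et al. (2012). It was developed further by Juditsky et al. (2020), Ilandarideva et al. (2022) and, with robust offline gradients, Merad and Gaïffas (2022). Our analysis of clipping follows the idea of Catoni (2012). Our choice of radius is close to parameter-free optimization (Carmon and Hinder, 2022; Attia and Koren, 2024; Lawrence et al., 2025). The main technical step is Lemma B.3, a contraction bound that needs only coordinatewise second moments of the gradient. It covers both the nonsmooth quantile loss and the biased ES response.

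Section 2 describes the procedure and Section 3 states the theory. Section 4 discusses tuning, and Section 5 concludes. All proofs are in the appendices.

**Notations.** We write $\|w\|_A=(w^\top Aw)^{1/2}$ and $x_+=\max(x,0)$. The subvector of $w$ on an index set $I$ is $w_I$, and $e_j$ is the $j$th unit vector. Let $\operatorname{clip}(x)=\max\{-1,\min(x,1)\}$ and $\operatorname{sgn}(0)=0$. Scalar functions act on vectors coordinatewise. The symbols $\lesssim$ and $\asymp$ hide constant factors.

## 2 Methodology

### 2.1 Existing methods

Let $(X_t,Y_t)$, $t\ge1$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. For $\tau\in(0,1)$ the model is
$$Q_\tau(Y\mid X)=X^\top\beta^*,\qquad ES_\tau(Y\mid X):=\frac1\tau\int_0^\tau Q_u(Y\mid X)\,du=X^\top\theta^*. \tag{2.1}$$
We assume $\|\beta^*\|_0\le s_q$ and $\|\theta^*\|_0\le s_e$, where $1\le s_q,s_e\le p$. Put $s_0=\max(s_q,s_e)$ and $\Sigma=\mathbb E XX^\top$. For a truncation level $\Gamma\in(0,\infty]$, define
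$$Z(\beta,\Gamma)=X^\top\beta-\tau^{-1}\min\{(X^\top\beta-Y)_+,\Gamma\}. \tag{2.2}$$
Then $\mathbb E\{Z(\beta^*,\infty)\mid X\}=X^\top\theta^*$. The offline method applies the lasso to the responses $Z_i=Z_i(\hat\beta,\infty)$, where $\hat\beta$ estimates $\beta^*$.

Suppose the data come in batches $\mathcal D_1,\mathcal D_2,\dots$. Let $N_b$ be the total size of the first $b$ batches, and let $G_b=\sum_{t\le N_b}X_tX_t^\top$. After rescaling, the estimator $\check\theta_b$ of Rao et al. minimizes
$$\tfrac12\|\theta-\check\theta_{b-1}\|_{G_{b-1}}^2+\tfrac12\sum_{i\in\mathcal D_b}(Z_i-X_i^\top\theta)^2+N_b\check\lambda_b\|\theta\|_1,\qquad \check\lambda_b\asymp(\log p/N_b)^{1/2}. \tag{2.3}$$

**Remark 2.1.** This estimator is inconsistent on long streams of small batches. Fix $p$ and let $\Sigma$ be positive definite. Suppose the data, the quantile estimates and the batch sizes are bounded. Multiplying the optimality condition of (2.3) by $\check\theta_b$ gives
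$$\|\check\theta_b\|_{G_b}^2\le\|\check\theta_b\|_{G_b}\|\check\theta_{b-1}\|_{G_{b-1}}-\Big(N_b\check\lambda_b-\Big\|\sum_{i\in\mathcal D_b}Z_iX_i\Big\|_\infty\Big)\|\check\theta_b\|_1 .$$
The bracket is eventually positive, so $\|\check\theta_b\|_{G_b}$ stays bounded. Since $G_b/N_b\to\Sigma$, we get $\check\theta_b\to0$ almost surely, whatever $\theta^*$ is. A bound valid for all $b$ therefore needs a different estimator.

### 2.2 Online estimation

We read the observations one at a time and group them into *epochs* of prescribed lengths. Batch boundaries play no role.

**One epoch.** The routine $\mathrm{Refine}(w_0,g,\lambda)$ takes a centre $w_0$, a stochastic gradient $g(w)=g(w;X,Y)$ and a penalty $\lambda$. It uses the $T$ observations of the epoch, a confidence parameter $L\ge1$ and an integer $J$. Set $\eta=2^{13}L/(\lambda T)$. For each radius $R\in\{\lambda,2\lambda,\dots,2^J\lambda\}$ in parallel, start from $z_1=0\in\mathbb R^p$ and compute, for $t=1,\dots,T$,
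$$w_t=w_0+R\,\frac{\sinh z_t}{\sum_{l=1}^p\cosh z_{t,l}},\qquad z_{t+1}=z_t-\operatorname{clip}\big[\eta\{g(w_t;X_t,Y_t)+\lambda\operatorname{sgn}(w_t)\}\big]. \tag{2.4}$$
Let $\bar w^R=T^{-1}\sum_{t=1}^Tw_t$. Call $R$ *accepted* if $\|\bar w^R-w_0\|_1\le R/2$. The routine returns $\bar w^R$ for the smallest accepted $R$, or $w_0$ if no radius is accepted.

**The schedule.** The inputs are:

- the tail scale $\sigma$ and exponent $\alpha$ of Assumption 2 below;
- a sparsity bound $\bar s\ge2$ and a truncation parameter $m\ge1$;
- a starting point $\beta_0$, independent of the stream, and an integer $K\ge1$;
- a failure probability $\delta\in(0,1)$.

Put $J=K+\lceil\log_2\bar s\rceil$. Epoch $k\ge1$ uses
$$r_k=\frac{2^{-(k-2K)_+}}{\sqrt{\bar s}},\qquad L_k=\log\frac{18p(J+1)k^2}{\delta},\qquad T_k=\Big\lceil2^{31}L_k\Big(\frac{\bar s}{\tau^2}+\frac1{\tau r_k^2}\Big)\Big\rceil. \tag{2.5}$$
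The first $2K$ epochs reduce the starting error. Each later epoch halves the target precision $r_k$.

For $k\ge1$, the quantile estimate is
$$\beta_k=\mathrm{Refine}(\beta_{k-1},g^q,\sigma r_k),\qquad g^q(\beta)=\frac\sigma\tau\{1(Y\le X^\top\beta)-\tau\}X. \tag{2.6}$$
The ES estimate starts from $\theta_K=\beta_K$. For $k>K$ it is updated on the same observations by
$$\theta_k=\mathrm{Refine}(\theta_{k-1},g^e_k,\lambda_k),\qquad g^e_k(\theta)=\{X^\top\theta-Z(\beta_{k-1},\Gamma_k)\}X, \tag{2.7}$$
where
$$\Gamma_k=\sigma(mr_k^2)^{-1/\alpha},\qquad\lambda_k=\sigma m^{-1/2}(mr_k^2)^{1-1/\alpha}.$$
After $N$ observations we report the outputs of the last completed epoch, denoted by $\hat\beta_N$ and $\hat\theta_N$.

The response in (2.7) uses a quantile estimate built from earlier data. Hence no empirical process indexed by $\beta$ has to be controlled. That process is the source of the $s_0^2$ requirement in Zhang et al. (2025).

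Finally, let $k_0$ be the smallest $k>2K$ with $\tau4^{k-2K}\ge k$, and put $N_0=T_1+\dots+T_{k_0}$. Our guarantees begin at $N_0$.

### 2.3 Online inference

Fix a coordinate $j$ and let $u^*=\Sigma^{-1}e_j$. Starting from $u_0=0$, we estimate $u^*$ by
$$u_k=\mathrm{Refine}(u_{k-1},g^u,\varsigma r_k),\qquad g^u(u)=XX^\top u-e_j,$$
where $\varsigma$ is the constant in Assumption 3. For $t>N_0$, let $k=k(t)$ be the number of epochs completed before observation $t$, and set
$$D_t=(X_t^\top u_k)\{Z_t(\beta_k,\infty)-X_t^\top\theta_k\},\qquad U_t=\theta_{k,j}+D_t .$$
For an exponent $a\in(0,1]$, the debiased estimator and its standard error are
$$\tilde\theta_{N,j}=\frac{\sum_t t^aU_t}{\sum_t t^a},\qquad \widehat{\mathrm{se}}_N=\frac{(\sum_t t^{2a}D_t^2)^{1/2}}{\sum_t t^a}, \tag{2.8}$$
with sums over $N_0<t\le N$. They require three running sums.

Scores evaluated at past estimates were used by Shi et al. (2021) and Han et al. (2024). The polynomial weights are borrowed from stochastic optimization (Shamir and Zhang, 2013). Here they remove a factor $\log(N/N_0)$ from the bias.

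## 3 Theory

### 3.1 Estimation error bounds

Let $\varepsilon=Y-X^\top\beta^*$ and $\varepsilon_-=\min(\varepsilon,0)$. Let $F(\cdot\mid X)$ be the conditional distribution function of $\varepsilon$.

**Assumption 1.** We have $\max_l\Sigma_{ll}\le1$, and $\mathbb E(X^\top w)^4\le M_4\|w\|_\Sigma^4$ for all $w$. For some $\rho\in(0,1]$,
$$\rho\|w_I\|_1\le|I|^{1/2}\|w\|_\Sigma\quad\text{whenever } |I|\le s_0\text{ and }\|w_{I^c}\|_1\le3\|w_I\|_1 .$$

**Assumption 2.** There are $\sigma>0$, $\alpha\in(1,2]$ and $0<\underline f\le1\le\bar f$ such that, almost surely, $\mathbb E(|\varepsilon_-|^\alpha\mid X)\le\tau\sigma^\alpha$ and
$$\underline f\,\tau\min(|t|/\sigma,1)\le|F(t\mid X)-\tau|\le\bar f\,\tau|t|/\sigma\qquad(t\in\mathbb R).$$

Since $\varepsilon_-$ vanishes with probability $1-\tau$, the number $\sigma$ is the scale of the error given that it lies in the tail. For fixed $\tau$, the conditions of Corollary 3.1 of Rao et al. imply both assumptions with $\alpha=2$, after rescaling $X$. So do the conditions of Wang et al.

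Write $\ell_N=L_{k+1}$, where $k$ is the number of epochs completed after $N$ observations. Define
$$\Lambda_N=\frac{\sigma}{\sqrt m}\Big(\frac{m\ell_N}{\tau N}\Big)^{1-1/\alpha},\qquad \Pi_N=\frac{\sigma s_q\ell_N}{\tau N}.$$

**Theorem 3.1 (Estimation error bounds).** Let Assumptions 1 and 2 hold. There are an absolute constant $C_0$ and a constant $C_1=C_1(M_4,\rho,\underline f,\bar f)$ with the following property. Suppose
$$\bar s\ge C_1s_0,\qquad1\le m\le s_e,\qquad2^K\ge\sqrt{\bar s}\,\max\Big\{\frac{\|\beta_0-\beta^*\|_1}{\sigma s_q},\frac{\sqrt{s_0}}{s_e}\Big\}. \tag{3.1}$$
Then, with probability at least $1-\delta$, simultaneously for all $N\ge N_0$,
$$\|\hat\theta_N-\theta^*\|_\Sigma\le\frac{C_0}{\rho}\sqrt{s_e}\,\Lambda_N+C_1\Pi_N,\qquad\|\hat\theta_N-\theta^*\|_1\le\frac{C_0}{\rho^2}s_e\Lambda_N+C_1\frac{\Pi_N^2}{\Lambda_N},$$
$$\|\hat\beta_N-\beta^*\|_\Sigma+s_q^{-1/2}\|\hat\beta_N-\beta^*\|_1\le C_1\sigma\Big(\frac{s_q\ell_N}{\tau N}\Big)^{1/2}.$$
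Moreover,
$$N_0\le C_0\{K+\log(1/\tau)\}\,\bar s\,\ell_{N_0}/\tau^2,\qquad\ell_N\le C_0\{\log(pJ/\delta)+\log\log N\}.$$

The theorem covers both steps, so it assumes nothing about an external quantile estimator. The bound $\bar s$ enters the error only through $\log J$. For $\delta=1/p$ we have $\ell_N\asymp\log p$ as long as $J$ and $\log N$ are at most polynomial in $p$.

**Corollary 3.1.** Suppose the conditions of Theorem 3.1 hold.

(i) Let $m\asymp s_e$, or let $\alpha=2$ and $m=1$. With probability at least $1-\delta$, for all $N\ge N_0$,
$$\|\hat\theta_N-\theta^*\|_\Sigma\lesssim\sigma\Big(\frac{s_e\ell_N}{\tau N}\Big)^{1-1/\alpha}+\sigma\frac{s_q\ell_N}{\tau N}. \tag{3.2}$$

(ii) Let $\tau$ be fixed, $\alpha=2$, $m=1$, $\delta=1/p$ and $\bar s\asymp s_0$, and use $s_0$ as the bound for both sparsities. If $\|\beta_0-\beta^*\|_1\lesssim\sigma\sqrt{s_0}$, then (3.1) permits a constant $K$, for which $N_0\lesssim s_0\log p$. With probability at least $1-1/p$, for all $N\ge N_0$,
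$$\|\hat\theta_N-\theta^*\|_\Sigma\lesssim\sigma(s_0\ell_N/N)^{1/2},\qquad\|\hat\theta_N-\theta^*\|_1\lesssim\sigma s_0(\ell_N/N)^{1/2}.$$

The starting condition in (ii) holds for $\beta_0=0$ when $\|\beta^*\|_\Sigma\lesssim\sigma$. It can also be met for a signal of any size by processing a first batch offline. Indeed, under the design and density conditions of Rao et al., Proposition 4.1 of Zhang et al. (2025) shows that $\ell_1$-penalized quantile regression has $\ell_1$-error $O\{s_0(\log p/n_1)^{1/2}\}$ with probability $1-O(1/p)$ once $n_1\gtrsim s_0\log p$. In that setting, the sample size $(s_0\log p)^9$ thus falls to $s_0\log p$.

### 3.2 Minimax lower bound

Let $\mathcal P$ be the set of laws satisfying (2.1), the sparsity bounds $s_q,s_e$, and Assumptions 1 and 2 with given $\sigma,\alpha$ and with $M_4=16$, $\rho=1/2$, $\underline f=1/4$, $\bar f=18$. The law of $X$ may vary over $\mathcal P$.

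**Theorem 3.2 (Lower bound).** Let $N$ and $p$ exceed an absolute constant. Suppose $\tau\le1/2$, $s_0\le p^{1/3}$ and $\tau N\ge s_0(\log p)(\log N)^{(\alpha+1)/(2\alpha-2)}$. There is $c_\alpha>0$, depending only on $\alpha$, such that every estimator $\hat\theta$ based on $N$ observations satisfies
$$\sup_{P\in\mathcal P}P\bigg[\|\hat\theta-\theta^*\|_\Sigma\ge c_\alpha\sigma\Big\{\Big(\frac{s_e\log p}{\tau N}\Big)^{1-1/\alpha}+\frac{s_q\log p}{\tau N}\Big\}\bigg]\ge\frac14 .$$

Thus (3.2) is the minimax rate wherever both theorems apply and $\ell_N\asymp\log p$. The restrictions on memory and on passes cost only a constant factor there.

### 3.3 Asymptotic normality

We now let the law of the data and the inputs depend on $N$. In particular, $\tau$ may tend to zero. The constants $M_4,\rho,\underline f,\bar f$ stay fixed.

**Assumption 3.** The matrix $\Sigma$ is invertible and $\|u^*\|_0\le s_m$. For fixed constants $\varsigma$, $M'$ and $\nu\in(0,2]$, we have $M_4\|u^*\|_\Sigma^2\le\varsigma^2$ and $\mathbb E(|\varepsilon_-|^{2+\nu}\mid X)\le M'\tau\sigma^{2+\nu}$.

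Let $V=\tau^{-2}\mathbb E\{(X^\top u^*)^2\operatorname{Var}(\varepsilon_-\mid X)\}$. This is the asymptotic variance of the offline debiased estimator of Zhang et al. (2025).

**Theorem 3.3 (Asymptotic distribution).** Let Assumption 3 hold. Let the conditions of Theorem 3.1 hold with $\alpha=2$, $m=1$ and $s_0$ enlarged to $\max(s_q,s_e,s_m)$. Suppose $2^K\ge\sqrt{\bar s}$, $\delta\to0$, $N_0=o(N)$ and
$$(s_q+\sqrt{s_es_m})\,\ell_N=o\big(a\sqrt{\tau N}\big). \tag{3.3}$$
Then
$$\frac{\tilde\theta_{N,j}-\theta_j^*}{\widehat{\mathrm{se}}_N}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{1+2a}{(1+a)^2}\cdot\frac{N\,\widehat{\mathrm{se}}_N^2}{V}\xrightarrow{p}1 .$$

With $a=0.1$, the resulting Wald interval is asymptotically less than $0.5\%$ longer than the offline interval. If (3.3) holds for $a=1$, it also holds for some $a\to0$, and the two lengths then agree in the limit. For comparison, Theorem 3.2 of Rao et al. requires at least $s_0^2s_m(\log^2p)\,b\{1+\log(N/n_1)\}=o(N)$ with $b$ batches. The inference theory of Wang et al. allows dense directions of bounded $\ell_1$-norm, which Theorem 3.3 does not cover.

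## 4 Tuning parameters and computation

For each radius, (2.4) keeps $z_t$ and a running average. The whole procedure therefore stores $O(pJ)$ numbers and performs $O(pJ)$ operations per observation. Neither cost grows with $N$.

From $\beta_0=0$, it suffices to take $2^K\ge\bar s+\sqrt{\bar s}\,\|\beta^*\|_1/\sigma$. Any upper bound on the tail scale can serve as $\sigma$, at the price of a proportionally larger $\bar f$. For $\alpha=2$ one takes $m=1$, and the true sparsities need not be known. For $\alpha<2$, the choice $m=1$ gives the leading term $\sigma\sqrt{s_e}\{\ell_N/(\tau N)\}^{1-1/\alpha}$, the form familiar from adaptive Huber regression (Sun et al., 2020). The optimal rate then needs the order of $s_e$.

The numerical constants in Section 2.2 were chosen to keep the proofs short and are too conservative for practice. We report no simulations.

## 5 Conclusion

Sparse ES regression can be carried out at the minimax rate in one pass and nearly linear memory, with heavy tails and arbitrary batches. Some questions remain. The starting time $N_0$ contains $\tau^{-2}$, while the rate suggests that $\tau^{-1}$ may suffice. For some error laws, including the Gaussian, $\bar f$ grows as $\tau\to0$. This enlarges $C_1$ and $N_0$, although not the leading constant $C_0$. Adaptation to $\sigma$, to $\alpha$, and to $s_e$ when $\alpha<2$ is also not addressed here.

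## Appendix A. Proof of main theorems

We repeatedly use the following consequences of Assumption 1 and the Cauchy–Schwarz inequality:
$$\mathbb EX_l^2(X^\top w)^2\le M_4\|w\|_\Sigma^2,\quad\mathbb EX_l^2|X^\top w|\le\sqrt{M_4}\|w\|_\Sigma,\quad\mathbb E|X^\top w|^3\le\sqrt{M_4}\|w\|_\Sigma^3 .$$

### Proof of Theorem 3.1

Constants $C$ and $C_2$ depend only on $M_4,\rho,\underline f,\bar f$. The phrase "for large $C_1$" refers to the condition $\bar s\ge C_1s_0$.

We apply Lemma B.3 to each call of Refine, conditionally on the earlier epochs. Epoch $k$ has at most three calls. If the hypotheses of the lemma hold for a call, its conclusion fails with conditional probability at most $\delta/(6k^2)$. These probabilities sum to less than $\delta$, so it suffices to verify the hypotheses by induction. By (2.5), the number $v$ in that lemma satisfies
$$v\ge16\lambda^2\Big(\frac{\bar s}{\tau^2}+\frac1{\tau r_k^2}\Big)\ge\lambda^2. \tag{A.1}$$

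*Step 1: the quantile estimate.* Put $d=X^\top(\beta-\beta^*)$, $x=\|\beta-\beta^*\|_\Sigma$ and
$$\mathcal E(\beta)=\frac\sigma\tau\,\mathbb E\int_0^d\{F(t\mid X)-\tau\}\,dt .$$
This function is convex, vanishes at $\beta^*$, and has $\mathbb Eg^q(\beta)$ as a subgradient. Assumption 2 and the Cauchy–Schwarz inequality give
$$\mathcal E(\beta)\ge\frac{\underline f}2\,\mathbb E\frac{\sigma d^2}{\sigma+|d|}\ge\frac{\underline f}2\cdot\frac{\sigma x^4}{\sigma x^2+\mathbb E|d|^3}\ge\mu\min(x^2,x_0x),$$
where $\mu=\underline f/4$ and $x_0=\sigma/\sqrt{M_4}$.

Let $S_q=216s_q/(\mu\rho^2)$ and $y=x_0/\bar f$. In epoch $k$ we have $\lambda=\sigma r_k$, and we take $S=2^{(K-k)_+}S_q$. For large $C_1$ we have $S\le2^{J-2}$ and
$$S_q\lambda^2\le\mu y^2\le\mu x_0^2. \tag{A.2}$$
This implies $\mu x_0\ge6\lambda\sqrt{s_q}/\rho$, so hypothesis (b) holds.

For $k\le K$, (A.1) gives $v\ge\sigma^2/\tau^2\ge\mathbb Eg^q_l(\beta)^2$, so (c) holds. For $k>K$ we use
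$$\mathbb E[\{1(\varepsilon\le d)-\tau\}^2\mid X]\le\tau+|F(d\mid X)-\tau|.$$
Since $\mathcal E(\beta)\ge\mu yx$ whenever $x\ge y$, it follows that
$$\mathbb Eg^q_l(\beta)^2\le\frac{\sigma^2}\tau\Big(1+\frac xy\Big)\le\frac{\sigma^2}\tau\Big\{2+\frac{\mathcal E(\beta)}{\mu y^2}\Big\}.$$
Now $v\ge16\sigma^2/\tau$ and (A.2) give (c).

Hypothesis (a) holds for $k=1$ by (3.1). It passes to the next epoch because $S\lambda$ decreases by a factor of at most $2$. Lemma B.3 and (A.2) now yield
$$\|\beta_k-\beta^*\|_1\le C\sigma s_qr_k,\qquad\|\beta_k-\beta^*\|_\Sigma^2\le C\sigma^2s_qr_k^2\qquad(k\ge K). \tag{A.3}$$

*Step 2: the ES estimate.* Let $k>K$. Since $mr_k^2\le1$,
$$\Gamma_k\ge\sigma,\qquad\lambda_k\ge\sigma r_k,\qquad\sigma^\alpha\Gamma_k^{1-\alpha}=\sqrt m\,\lambda_k,\qquad\sigma^\alpha\Gamma_k^{2-\alpha}=\lambda_k^2/r_k^2 .$$
Let $B(X)$ be the bias in Lemma B.1 for $(\beta_{k-1},\Gamma_k)$. By part (ii) of that lemma, (A.3) and $r_{k-1}\le2r_k$,
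$$\mathbb EB(X)^2\le8s_e\lambda_k^2+C_2\sigma^2s_q^2r_k^4 .$$
With $x=\|\theta-\theta^*\|_\Sigma$, define the convex function
$$\mathcal E(\theta)=\tfrac12x^2-\mathbb E\{B(X)X^\top(\theta-\theta^*)\}+\mathbb EB(X)^2 .$$
Its gradient is $\mathbb Eg_k^e(\theta)$, and $\mathcal E(\theta)\ge x^2/4$. We take $\mu=1/4$, $x_0=\infty$ and $S=S_k=\max(S_k^\circ,2^{K+1-k}S')$, where
$$S_k^\circ=\frac{864s_e}{\rho^2}+\frac{96C_2\sigma^2s_q^2r_k^4}{\lambda_k^2},\qquad S'=\frac{3\sqrt{s_0\bar s}}\rho .$$
Hypothesis (b) holds by construction. Since $\sigma^2s_q^2r_k^4/\lambda_k^2\le s_q^2/\bar s\le s_q$, we have $S_k^\circ\le Cs_0$. Hence $S_k\le\bar s/(2M_4)\le2^{J-2}$ for large $C_1$.

By Lemma B.1(iii),
$$\mathbb Eg^e_{k,l}(\theta)^2\le\frac{6\lambda_k^2}{\tau r_k^2}+\frac{3M_4\|\beta_{k-1}-\beta^*\|_\Sigma^2}{\tau^2}+12M_4\mathcal E(\theta).$$
For large $C_1$, the middle term is at most $\bar s\lambda_k^2/\tau^2$. By (A.1), the first two terms then sum to at most $v$, and $12M_4\le v/(S_k\lambda_k^2)$. Thus (c) holds.

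For (a), Lemma B.1(i) and (A.3) give, for large $C_1$,
$$\|\theta_K-\theta^*\|_1\le C\sigma s_q/\sqrt{\bar s}+2\sigma\sqrt{s_0}/\rho\le3\sigma\sqrt{s_0}/\rho\le S'\lambda_{K+1}.$$
Both $r_k/r_{k+1}$ and $\lambda_k/\lambda_{k+1}$ lie in $[1,2]$. Hence $S_k\lambda_k\le16S_{k+1}\lambda_{k+1}$, and (a) passes from each epoch to the next.

For $k>2K$, (3.1) gives $2^{K+1-k}S'\le3s_e/\rho$, so $S_k=S_k^\circ$. Therefore
$$\|\theta_k-\theta^*\|_\Sigma^2\le4S_k^\circ\lambda_k^2,\qquad\|\theta_k-\theta^*\|_1\le S_k^\circ\lambda_k\qquad(k>2K). \tag{A.4}$$

*Step 3: from epochs to sample sizes.* The inequality defining $k_0$ persists for larger $k$. It says that
$$k\bar sr_k^2\le\tau\qquad(k\ge k_0). \tag{A.5}$$
For such $k$ we have $(k+1)\bar s/\tau^2\le2/(\tau r_k^2)$ and $\sum_{i\le k+1}r_i^{-2}\le2K\bar s+6r_k^{-2}\le7r_k^{-2}$. Consequently
$$T_1+\dots+T_{k+1}\le9\cdot2^{32}L_{k+1}/(\tau r_k^2). \tag{A.6}$$
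If exactly $k\ge k_0$ epochs are complete at time $N$, then $r_k^2\le9\cdot2^{32}\ell_N/(\tau N)$. The right sides of (A.3) and (A.4) increase with $r_k$, and substitution gives the error bounds.

By minimality, $\tau4^{k_0-2K}\le4k_0$. Also $k_0\le4K+2\lceil\log_4(1/\tau)\rceil$, because this value satisfies the defining inequality. With (A.6), these facts give the bound on $N_0$. Finally, $N\ge T_k\ge4^{k-2K}$ gives $k\le2K+\log_4N$, and the bound on $\ell_N$ follows. ∎

### Proof of Corollary 3.1

Part (i) follows by substitution. In part (ii), the right side of the last condition in (3.1) is bounded. With $K$ constant we have $\ell_{N_0}\lesssim\log p$, so $N_0\lesssim s_0\log p$. Since $N\ge T_k$ and $L_{k+1}\le2L_k$, we also have $s_0\ell_N\le\tau N$. Hence $\Pi_N\le\sqrt{s_0}\Lambda_N$, and both bounds follow. ∎

### Proof of Theorem 3.2

The first construction combines sparse packing (Raskutti et al., 2011) with rare large errors (Devroye et al., 2016). The second uses the sparse mixture method, as in Cai and Guo (2017). By rescaling $Y$ we may take $\sigma=9$. It suffices to prove the bound for each term separately.

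*The design.* Let $X=(1,W)$, with $W$ uniform on $\{-1,1\}^{p-1}$. Let $\Omega_s$ be the set of vectors in $\{0,s^{-1/2}\}^{p-1}$ with $s$ nonzero entries. For $\omega\in\Omega_s$, put $\zeta=W^\top\omega$ and $H=\lceil(8\log N)^{1/2}\rceil$. Hoeffding's inequality gives $\varpi:=\mathbb P(|\zeta|>H)\le2N^{-4}$.

Under each law $P_\omega$ below, the design is conditioned on $|\zeta|\le H$. Before conditioning, $\Sigma=I$ and $\mathbb E(X^\top w)^4\le3\|w\|_2^4$. After conditioning, $\Sigma_{ll}=1$ and
$$\|w\|_\Sigma^2\ge(1-\sqrt{3\varpi})\|w\|_2^2\ge\tfrac12\|w\|_2^2,\qquad\mathbb E(X^\top w)^4\le4\|w\|_2^4\le16\|w\|_\Sigma^4 .$$
So Assumption 1 holds, and it suffices to bound the Euclidean error from below.

Let $O$ be the size of the common support of two independent uniform elements of $\Omega_s$. Then
$$\mathbb E\binom Oi\le\binom si\Big(\frac s{p-1}\Big)^i. \tag{A.7}$$

*The term in $s_e$.* Take $s=s_e$. By (A.7), $\mathbb P(O>s/2)\le\{4s/(p-1)\}^{s/2}\le p^{-s/4}$. Greedy selection therefore gives at least $p^{s/4}$ elements of $\Omega_s$ at mutual distance at least $1$.

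For a small constant $c=c(\alpha)$ and $1\le i\le H$, set
$$\Delta=\Big(\frac{cs\log p}{\tau N}\Big)^{1-1/\alpha},\qquad A_i=(i^2\Delta)^{-1/(\alpha-1)},\qquad\pi_i=\frac{\tau\Delta}{A_i}=\frac{cs\log p}N\,i^{2/(\alpha-1)} .$$
The sample size condition gives $\sum_i\pi_i\le\tau/8$ for small $c$. Let $h_i=\operatorname{sgn}(\zeta)\min\{1,(|\zeta|-i+1)_+\}$. Then $\sum_{i\le H}h_i=\zeta$ when $|\zeta|\le H$.

Given $X$, let $\varepsilon$ have density $\tau$ on $[-1/2,1/\tau-1]$. Of the remaining mass $\tau/2$, put $\pi_i(1-h_i)$ at $-1-A_i$ for each $i$, and put the rest at $-1$. Then
$$\tau\min(|t|,1/2)\le|F(t\mid X)-\tau|\le\tau|t|.$$
Since $\pi_iA_i^\alpha=\tau/i^2$, we also have $\mathbb E(|\varepsilon_-|^\alpha\mid X)\le3\tau/2+4\tau\sum_ii^{-2}\le9\tau$. So Assumption 2 holds.

The conditional ES of $\varepsilon$ is $-5/8-\Delta H+\Delta\zeta$. Setting $Y=\varepsilon+5/8+\Delta H$ gives a law $P_\omega\in\mathcal P$ with $\theta^*=(0,\Delta\omega)$ and with $\beta^*$ supported on the intercept.

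Let $P_0$ have the unconditioned design and all $h_i=0$. The conditional chi-square divergence of $P_\omega$ from $P_0$ is
$$\sum_i\pi_ih_i^2+\frac{(\sum_i\pi_ih_i)^2}{\tau/2-\sum_i\pi_i}\le2\sum_i\pi_ih_i^2 .$$
Under $P_\omega$ we have $\mathbb Eh_i^2\le4e^{-(i-1)^2/2}$. The chain rule for Kullback–Leibler divergence gives
$$N\,\mathrm{KL}(P_\omega\|P_0)\le2N\varpi+C_\alpha c\,s\log p .$$
Take $c$ small. Fano's inequality shows that any test among the packing elements errs with average probability at least $1/2$. So for some $\omega$, the Euclidean error is at least $\Delta/2$ with probability at least $1/2$.

*The term in $s_q$.* Take $s=s_q$. Now let $P_0$ have the unconditioned design, with $Y$ uniform on $[-1,1/\tau-1]$ and independent of $X$. This law is in $\mathcal P$, with $\beta^*=0$ and $\theta^*=(-1/2,0)$.

Fix bounded functions $\phi_1,\phi_2$ supported on $[-1,-1/2]\cup[1/2,1]$, each of integral zero, such that
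$$\int_{-1}^0\phi_1\,dy=-1,\quad\int_{-1}^0y\phi_1\,dy=0,\quad\int_{-1}^0\phi_2\,dy=0,\quad\int_{-1}^0y\phi_2\,dy=1 .$$
They can be taken affine on the first interval and constant on the second. With $\kappa^2=cs\log p/(\tau N)$, put
$$q_\omega=1+\kappa\zeta\phi_1(Y)+\tfrac12\kappa^2(1-\zeta^2)\phi_2(Y).$$
For small $c$, the sample size condition gives $\kappa H\le1/4$ and $0\le q_\omega\le2$ on $\{|\zeta|\le H\}$. Let $P_\omega$ have density $p_\omega=q_\omega1(|\zeta|\le H)/(1-\varpi)$ with respect to $P_0$.

Under $P_\omega$, we have $\mathbb P(Y\le y\mid X)=\tau(1+y-\kappa\zeta)$ for $|y|\le1/2$. The conditional quantile is therefore $\kappa\zeta$, and the conditional ES is
$$\tfrac12(\kappa^2\zeta^2-1)+\tfrac12\kappa^2(1-\zeta^2)=\tfrac12(\kappa^2-1).$$
The conditional density is at most $2\tau$, and it equals $\tau$ within distance $1/4$ of the quantile. Also $|\varepsilon_-|\le2$. So $P_\omega\in\mathcal P$, and its $\theta^*$ is at distance $\kappa^2/2$ from that of $P_0$.

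Let $\mathbb E_0$ denote expectation under $P_0$ or its product, and put $\zeta'=W^\top\omega'$. We have $0\le\operatorname{Cov}_0(\zeta^2,\zeta'^2)\le2(\omega^\top\omega')^2$, and odd moments of $W$ vanish. Hence
$$1\le\mathbb E_0q_\omega q_{\omega'}\le1+C\tau\kappa^2\,\omega^\top\omega'=1+Cc\,O\log p/N .$$
Let $\bar q$ be the average of $q_\omega^{\otimes N}$ over $\Omega_s$, so that $\mathbb E_0\bar q=1$. If $Cc\le1/6$, then (A.7) gives
$$\mathbb E_0\bar q^2\le\mathbb E\,p^{O/6}\le\Big(1+\frac{sp^{1/6}}{p-1}\Big)^s\le\exp(2p^{-1/6}).$$
Thus $\mathbb E_0|\bar q-1|$ is small for large $p$. Furthermore,
$$\mathbb E_0|p_\omega-q_\omega|\le\varpi+(\varpi\mathbb E_0q_\omega^2)^{1/2}\le CN^{-2},$$
so $\mathbb E_0|p_\omega^{\otimes N}-q_\omega^{\otimes N}|\le(1+CN^{-2})^N-1$, which is small for large $N$.

The total variation distance between $P_0^{\otimes N}$ and the average of the $P_\omega^{\otimes N}$ is therefore at most $1/2$. Under one of these laws, the Euclidean error is at least $\kappa^2/4$ with probability at least $1/4$. ∎

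### Proof of Theorem 3.3

*The direction estimate.* Take $\mathcal E(u)=\|u-u^*\|_\Sigma^2/2$, so that $\mu=1/2$ and $x_0=\infty$. Since $1=e_j^\top\Sigma u^*\le\|u^*\|_\Sigma\le\varsigma$, we have
$$\mathbb Eg^u_l(u)^2\le6\varsigma^2+6M_4\mathcal E(u),\qquad\|u^*\|_1\le\varsigma\sqrt{s_m}/\rho .$$
In epoch $k$, use $S=\max(432s_m/\rho^2,\,2^{1-k}\sqrt{s_m\bar s}/\rho)$. This is at most $\bar s/(2M_4)$ for large $C_1$. Hypothesis (b) of Lemma B.3 is immediate, (c) follows from (A.1), and (a) follows by induction. Since $2^K\ge\sqrt{\bar s}$,
$$\|u_k-u^*\|_\Sigma^2\lesssim s_mr_k^2,\qquad\|u_k\|_\Sigma\lesssim1\qquad(k>2K). \tag{A.8}$$

Let $\mathcal G_t$ be the event that (A.3), (A.4) and (A.8) hold for $k=k(t)$. It is determined by the data before time $t$, and $\mathbb P(\bigcap_t\mathcal G_t)\ge1-\delta\to1$. Put $c_t=t^a/(\sum_it^{2a}_i)^{1/2}$, where $t_i$ runs over $N_0+1,\dots,N$. Since $N_0=o(N)$, we have $c_t\lesssim t^aN^{-a-1/2}\le N^{-1/2}$.

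*The leading term.* Let $\psi_t=(X_t^\top u^*)\{Z_t(\beta^*,\infty)-X_t^\top\theta^*\}$. These variables are i.i.d. with mean zero and variance $V$.

Assumption 2 gives $1-\tau\ge\underline f\tau$, hence $1-\tau\ge\underline f/2$. It also gives $F\{-\sigma/(2\bar f)\mid X\}\ge\tau/2$. Therefore
$$\operatorname{Var}(\varepsilon_-\mid X)\ge(1-\tau)\mathbb E(\varepsilon_-^2\mid X)\gtrsim\tau\sigma^2,$$
and $V\asymp\sigma^2/\tau$. By Assumption 3,
$$\sum_t\mathbb E|c_t\psi_t/\sqrt V|^{2+\nu}\lesssim(\tau N)^{-\nu/2}\to0 .$$
Lyapunov's theorem gives $\sum_tc_t\psi_t/\sqrt V\xrightarrow{d}\mathcal N(0,1)$.

For independent centred variables and $1\le q\le2$, one has $\mathbb E|\sum\xi_t|^q\le2\sum\mathbb E|\xi_t|^q$ (von Bahr and Esseen, 1965). With $q=1+\nu/2$, the same moment bound gives $\sum_tc_t^2\psi_t^2/V\xrightarrow{p}1$.

*The bias.* Write $\mathbb E_{t-1}$ for expectation given the past. Let $B$ be the bias in Lemma B.1 for $(\beta_k,\infty)$, with $k=k(t)$. Then
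$$\mathbb E_{t-1}U_t-\theta_j^*=(u^*-u_k)^\top\Sigma(\theta_k-\theta^*)+\mathbb E_{t-1}\{X_t^\top u_k\,B(X_t)\}.$$
On $\mathcal G_t$ this is $O\{\sigma(\sqrt{s_es_m}+s_q)r_k^2\}$, and (A.6) gives $r_k^2\lesssim\ell_N/(\tau t)$. Using $\sum_{t\le N}t^{a-1}\le N^a/a$, we get
$$V^{-1/2}\sum_tc_t1_{\mathcal G_t}|\mathbb E_{t-1}U_t-\theta_j^*|\lesssim\frac{(\sqrt{s_es_m}+s_q)\ell_N}{a\sqrt{\tau N}}\to0. \tag{A.9}$$

*The remaining fluctuation.* On $\mathcal G_t$, Lemma B.1(iii) and (A.5) give
$$\mathbb E_{t-1}(D_t-\psi_t)^2\lesssim\frac{\sigma^2}\tau\|u_k-u^*\|_\Sigma^2+\frac{\|\beta_k-\beta^*\|_\Sigma^2}{\tau^2}+\|\theta_k-\theta^*\|_\Sigma^2\lesssim\frac{\sigma^2\bar sr_k^2}{\tau^2}\lesssim\frac V{k(t)} .$$
Since $T_{k+1}\le9T_k$, the first $k_0+n$ epochs contain at most $10^nN_0=o(N)$ observations for each fixed $n$. So $N^{-1}\sum_t1/k(t)\to0$, and
$$V^{-1}\sum_tc_t^2\,\mathbb E\{1_{\mathcal G_t}(D_t-\psi_t)^2\}\to0. \tag{A.10}$$

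Now decompose
$$U_t-\theta_j^*=\psi_t+(\mathbb E_{t-1}U_t-\theta_j^*)+\{D_t-\psi_t-\mathbb E_{t-1}(D_t-\psi_t)\}.$$
The second term is negligible by (A.9). The third, multiplied by $1_{\mathcal G_t}$, is a martingale difference, and it is negligible by (A.10). Hence $\sum_tc_t(U_t-\theta_j^*)/\sqrt V\xrightarrow{d}\mathcal N(0,1)$.

By (A.10) and the triangle inequality, $\sum_tc_t^2D_t^2/V\xrightarrow{p}1$. The first claim follows from Slutsky's theorem. The second follows because $N\sum_tt^{2a}/(\sum_tt^a)^2=(1+a)^2/(1+2a)+o(1)$, uniformly in $a\in(0,1]$. ∎

## Appendix B. Technical lemmas

**Lemma B.1 (The adjusted response).** Let Assumptions 1 and 2 hold. Fix $\beta$ and $\Gamma\in[\sigma,\infty]$. Put $d=X^\top(\beta-\beta^*)$ and $B(X)=\mathbb E\{Z(\beta,\Gamma)\mid X\}-X^\top\theta^*$. Then, almost surely:

(i) $0\le X^\top(\beta^*-\theta^*)\le\sigma$ and $\|\beta^*-\theta^*\|_1\le2\sigma\sqrt{s_0}/\rho$.

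(ii) $|B(X)|\le2\sigma^\alpha\Gamma^{1-\alpha}+7\bar fd^2/\sigma$.

(iii) $|Z(\beta,\Gamma)-Z(\beta^*,\Gamma)|\le|d|/\tau$. For finite $\Gamma$, also $\mathbb E[\{Z(\beta^*,\Gamma)-X^\top\theta^*\}^2\mid X]\le2\sigma^\alpha\Gamma^{2-\alpha}/\tau$.

*Proof.* (i) Hölder's inequality gives $X^\top(\beta^*-\theta^*)=\tau^{-1}\mathbb E(|\varepsilon_-|\mid X)\in[0,\sigma]$. The vector $\beta^*-\theta^*$ has at most $2s_0$ nonzero entries, so its $s_0$ largest entries carry at least half of its $\ell_1$-norm. Apply Assumption 1 to those entries.

(ii) We have $\mathbb E\{(d-\varepsilon)_+\mid X\}=\mathbb E(|\varepsilon_-|\mid X)+\int_0^dF(t\mid X)\,dt$. Therefore
$$B(X)=-\frac1\tau\int_0^d\{F(t\mid X)-\tau\}\,dt+\frac1\tau\mathbb E\{(d-\varepsilon-\Gamma)_+\mid X\}.$$
The first term lies in $[-\bar fd^2/(2\sigma),0]$, and the second is nonnegative. If $d\le\Gamma/2$, then $(d-\varepsilon-\Gamma)_+\le|\varepsilon_-|^\alpha(\Gamma/2)^{1-\alpha}$, so the second term is at most $2\sigma^\alpha\Gamma^{1-\alpha}$. If $d>\Gamma/2\ge\sigma/2$, it is at most $\sigma+d+\bar fd^2/(2\sigma)\le7\bar fd^2/\sigma$.

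(iii) As a function of $X^\top\beta$, the response (2.2) is continuous with slopes $1$ and $1-1/\tau$. This gives the first claim. Next, $Z(\beta^*,\Gamma)-X^\top\theta^*$ is the difference of the nonnegative quantities $X^\top(\beta^*-\theta^*)$ and $\min(|\varepsilon_-|,\Gamma)/\tau$. Its conditional second moment is thus at most $\sigma^2+\sigma^\alpha\Gamma^{2-\alpha}/\tau\le2\sigma^\alpha\Gamma^{2-\alpha}/\tau$. ∎

In the next two lemmas, $w_0$ and $g$ are fixed. The function $\mathcal E:\mathbb R^p\to[0,\infty)$ is convex, and $g(w)$ is square integrable with $\mathbb Eg(w)\in\partial\mathcal E(w)$. Write $\mathcal E_\lambda=\mathcal E+\lambda\|\cdot\|_1$.

**Lemma B.2 (One radius).** Run (2.4) with radius $R$. Let $h_t=g(w_t;X_t,Y_t)+\lambda\operatorname{sgn}(w_t)$ and $v_t=\max_l\mathbb E_{t-1}h_{t,l}^2$. With probability at least $1-3pe^{-L}$, every $w$ with $\|w-w_0\|_1\le R$ satisfies
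$$\frac1T\sum_{t=1}^T\mathcal E_\lambda(w_t)-\mathcal E_\lambda(w)\le R\Big(\frac{3L}{\eta T}+\frac{2\eta}T\sum_{t=1}^Tv_t\Big).$$

*Proof.* For every real $x$,
$$e^{\operatorname{clip}(x)}\le1+x+x^2 .$$
This is standard for $|x|\le1$. The right side is at least $3$ for $x>1$ and at least $1$ for $x<-1$.

Put $\bar h_t=\mathbb E_{t-1}h_t$, $\Phi_t=\sum_l\cosh z_{t,l}$ and $d_t=(w_t-w_0)/R$. Applying the inequality to $\pm\eta h_{t,l}$ gives
$$\cosh z_{t+1,l}\le(1+\eta^2h_{t,l}^2)\cosh z_{t,l}-\eta h_{t,l}\sinh z_{t,l}.$$
Taking conditional expectations and using $1+x\le e^x$, we obtain
$$\mathbb E_{t-1}\Phi_{t+1}\le\Phi_t\exp(-\eta\bar h_t^\top d_t+\eta^2v_t),\qquad\mathbb E_{t-1}e^{\pm(z_{t+1,l}-z_{t,l})}\le\exp(\mp\eta\bar h_{t,l}+\eta^2v_t).$$
These inequalities define one nonnegative supermartingale starting at $\Phi_1=p$, and $2p$ more starting at $1$. Let $\Xi=L+\eta^2\sum_tv_t$. By Markov's inequality, with probability at least $1-3pe^{-L}$,
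$$\log\Phi_{T+1}+\eta\sum_t\bar h_t^\top d_t\le\Xi,\qquad\Big\|z_{T+1}+\eta\sum_t\bar h_t\Big\|_\infty\le\Xi .$$
Also $\log\Phi_{T+1}\ge\|z_{T+1}\|_\infty-\log2$. For $w$ in the ball, it follows that
$$\frac\eta R\sum_t\bar h_t^\top(w_t-w)\le\eta\sum_t\bar h_t^\top d_t+\eta\Big\|\sum_t\bar h_t\Big\|_\infty\le2\Xi+\log2 .$$
Since $\bar h_t\in\partial\mathcal E_\lambda(w_t)$ and $L\ge1$, the claim follows. ∎

**Lemma B.3 (One epoch).** Let Assumption 1 hold, and let $\|w^*\|_0\le s\le s_0$. Put $v=2^{-27}T\lambda^2/L$ and suppose $v\ge\lambda^2$. Suppose there are $S\in[1,2^{J-2}]$, $\mu>0$ and $x_0\in(0,\infty]$ such that:

(a) $\|w_0-w^*\|_1\le S\lambda$.

(b) For all $w$, with $x=\|w-w^*\|_\Sigma$, we have $\mathcal E(w)\ge\mu x\min(x,x_0)$. In addition,
$$\mu x_0\ge6\lambda\sqrt s/\rho,\qquad S\ge216s/(\mu\rho^2),\qquad\mathcal E(w^*)\le S\lambda^2/96 .$$

(c) For all $w$, $\max_l\mathbb Eg_l(w)^2\le v\{1+\mathcal E(w)/(S\lambda^2)\}$.

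Then, with probability at least $1-3p(J+1)e^{-L}$, the output $\hat w$ of $\mathrm{Refine}(w_0,g,\lambda)$ satisfies
$$\|\hat w-w^*\|_1\le S\lambda/16,\qquad\mathcal E(\hat w)\le S\lambda^2 .$$

*Proof.* Work on the event that Lemma B.2 holds for all $J+1$ radii. For a given radius $R$, write $\bar w$, $\bar{\mathcal E}$ and $\bar{\mathcal E}_\lambda$ for the time averages of $w_t$, $\mathcal E(w_t)$ and $\mathcal E_\lambda(w_t)$.

By (c), $v_t\le4v+2v\mathcal E(w_t)/(S\lambda^2)$. Also $\eta v=2^{-14}\lambda$. Lemma B.2 therefore gives
$$\bar{\mathcal E}_\lambda-\mathcal E_\lambda(w)\le2^{-13}R\lambda\Big(7+\frac{2\bar{\mathcal E}}{S\lambda^2}\Big)\qquad\text{whenever }\|w-w_0\|_1\le R. \tag{B.1}$$

The grid contains a radius $R^\circ\in[4S\lambda,8S\lambda)$. We prove the conclusion for $\bar w$ in two cases, by applying (B.1) to $w=(1-\gamma)\bar w+\gamma w^*$.

- If $R=R^\circ$, take $\gamma=1$. Then $w$ lies in the ball by (a).
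- If $R<R^\circ$ is accepted, take $\gamma=R/(R+2S\lambda)$. Then $\|w-w_0\|_1\le R/2+\gamma S\lambda\le R$.

In both cases $R/\gamma\le10S\lambda$. By convexity, $\mathcal E_\lambda(w)\le(1-\gamma)\bar{\mathcal E}_\lambda+\gamma\mathcal E_\lambda(w^*)$. Dividing (B.1) by $\gamma$ gives
$$\bar{\mathcal E}_\lambda-\mathcal E_\lambda(w^*)\le2^{-13}(70S\lambda^2+20\bar{\mathcal E})\le S\lambda^2/96+\bar{\mathcal E}/2 .$$
Jensen's inequality and the bound on $\mathcal E(w^*)$ now yield
$$\tfrac12\mathcal E(\bar w)+\lambda(\|\bar w\|_1-\|w^*\|_1)\le2S\lambda^2/96. \tag{B.2}$$

Let $I$ be the support of $w^*$, and put $\Delta=\bar w-w^*$ and $x=\|\Delta\|_\Sigma$. Then
$$\|\bar w\|_1-\|w^*\|_1\ge\tfrac12\|\Delta\|_1+\tfrac12(\|\Delta_{I^c}\|_1-3\|\Delta_I\|_1)\ge\tfrac12\|\Delta\|_1-\frac{3\sqrt s\,x}{2\rho}.$$
The last step is trivial if the bracket is positive, and it follows from Assumption 1 otherwise. By (b),
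$$\frac{3\lambda\sqrt s\,x}{2\rho}\le\frac14\mathcal E(\bar w)+\frac{9\lambda^2s}{4\mu\rho^2}\le\frac14\mathcal E(\bar w)+\frac{S\lambda^2}{96}.$$
Here we used Young's inequality when $x\le x_0$, and the lower bound on $\mu x_0$ when $x>x_0$. Substituting into (B.2) gives
$$\tfrac14\mathcal E(\bar w)+\tfrac12\lambda\|\bar w-w^*\|_1\le S\lambda^2/32 .$$
This proves both bounds for $\bar w$ in the two cases.

For $R=R^\circ$, the $\ell_1$-bound and (a) give $\|\bar w-w_0\|_1\le17S\lambda/16\le R^\circ/2$, so $R^\circ$ is accepted. The smallest accepted radius therefore falls under one of the two cases. ∎
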